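\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MyHeader}[1]{ \begin{flushleft}\textbf{#1}\end{flushleft} }
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A series solution of the equilibrium equations for the lost sales (r,q) policy with inventory level dependent demand and multiple outstanding orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We solve the equilibrium equations of the continuous review $(r,q)$ model with constant lead time and unit Poisson demand, for all $r$ and $q$. The demand rate may depend on the inventory level, and vanishes at a lowest level. The equilibrium density is the sum of an explicit series of polynomials, which converges faster than any geometric series. For rational data and a fixed maximum number of outstanding orders, the series gives $B$ digits of the inventory distribution in time polynomial in $B$, the largest mean lead time demand and the input length. For the standard lost sales model we also prove that the density is a finite combination of monomials times exponentials, chosen independently of the lead time, if and only if $q=1$ or $r\le q$. The formula for $r=q$ is given. \\
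\\
\emph{Keywords: Inventory, lost sales, multiple orders, equilibrium distribution, exponential polynomials}
\end{abstract}

\section{Introduction}

The costs of a store which follows an $(r,q)$ policy and loses unmet demand are determined by the fraction of time it spends at each inventory level. With Poisson demand and constant lead time these fractions are classical when $r<q$ or $q=1$ \cite{HW}. In the other cases one has to keep track of the time remaining on every outstanding order. Johnston \cite{J1} derived the resulting equilibrium equations, allowing the demand rate to depend on the inventory level. He solved them for $q=1$, and for $r=q=2$ with a constant rate. In \cite{J2} he bounded the fraction of sales lost, and noted that the equations remained unsolved. Several outstanding orders are also treated in \cite{JT}, for Erlang lead times, and in \cite{BGP}, for perishable goods. The recent study \cite{Hu} of $(r,q)$ policies uses simulation where no exact cost is available. We know of no solution for constant lead time and general $r$ and $q$.

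We give such a solution for the model of \cite{J1}, with arbitrary level dependent rates. It is an infinite series of polynomials in the remaining lead times (Theorem \ref{thm:series}), with an explicit error bound for the inventory distribution (Theorem \ref{thm:error}). We then ask when there is a finite exponential formula like those found in \cite{J1}. For $r=q$ we find one for every $q$ and all rates (Theorem \ref{thm:closed}). For the standard lost sales model this completes the list. If $r>q\ge2$, no finite set of monomials times exponentials can express the density for all lead times (Theorem \ref{thm:finite}).

\section{Model}

The inventory level $l\le r+q$ is an integer, negative values being backorders. It falls by one at rate $\lambda_l$, and we call such a step a demand. An order for $q$ units is placed whenever the inventory position falls to $r$, and is delivered after a time $\tau>0$.

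\begin{assumption}
There is a level $l_L\le r$ with $\lambda_{l_L}=0$ and $\lambda_l>0$ for $l_L<l\le r+q$. The unit of time is chosen so that the largest of these rates is $1$.
\end{assumption}

Thus $\tau$ is also the largest mean lead time demand.

\begin{example}
The \emph{standard lost sales model} has $l_L=0\le r$ and $\lambda_l=1$ for $l\ge1$. Other rates describe partial backordering and lateral transshipments \cite{J1}.
\end{example}

We index levels by the \emph{deficit} $n=r+q-l$, which runs from $0$ to $\bar n=r+q-l_L$, and write $\mu_n=\lambda_l$. At deficit $n$ there are $k=k(n)=\lfloor n/q\rfloor$ outstanding orders. The maximum is $N=k(\bar n)$, called $N_0$ in \cite{J1}. The state of the system is $(n,t)$, where the remaining lead times lie in
\[
\Delta_k=\{t:\ 0\le t_1\le\dots\le t_k\le\tau\}.
\]
We regard $\Delta_0$ as a point of mass one. The long run fraction of time at level $l$ is $a(l)$. We will use the constants
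\[
\sigma=\sum_{n<q}\frac1{\mu_n}\ge q,\qquad K=(2\tau+\sigma)e^{\tau}.
\]
A statement in square brackets stands for its indicator, and $\one=(1,\dots,1)$.

\section{Procedure}

We work with the density $p$ of the state in continuous time, and read off the embedded process of \cite{J1} from its boundary values. The density is orthogonal to the range of the generator, so its projections onto certain spaces of polynomials can be computed without knowing it. This device is due to Dai and Harrison \cite{DH}, who used it for reflected Brownian motion. The work lies in showing that for our model the projections converge rapidly. For this we prove in the appendix that $p$, and the solutions of the Poisson equation, are entire functions of $t$. Finite formulas are then ruled out by following their exponents from one boundary condition to the next.

\section{The equilibrium equations}

\begin{lemma}\label{lem:reg}
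From any state, the time $T$ needed to reach $n=0$ has mean at most $K$. Long run averages are given by an equilibrium distribution, which has a density $p=(p_n)$ with $0\le p_n\le1$. Every level has positive probability.
\end{lemma}

\begin{proof}
If no order is placed during a time $\tau$, then none is outstanding at its end. So the mean time to the next order is at most $\tau+\sigma$. Just after an order, $q$ divides $n$. With probability at least $e^{-\tau}$ there is no demand in the following time $\tau$, and then $n=0$. Repeating this trial gives $ET\le K$. The process is therefore regenerative with finite mean cycle, which gives the equilibrium distribution \cite[Chapter VI]{As}. A cycle can spend positive time at any level.

Demands may be obtained by thinning a Poisson process of rate one. The outstanding orders were placed at points of that process during the last $\tau$ time units. The mean number of increasing $k$-tuples of points in a set is the volume of the set. Hence $p_n$ exists and is at most $1$.
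\end{proof}

\begin{definition}
A \emph{family} $f=(f_n)$ consists of a function on $\Delta_{k(n)}$ for each $n$. It is polynomial, or entire, if every $f_n$ is. For real families put $\ip fg=\sum_n\int_{\Delta_{k(n)}}f_ng_n$, with norm $\|\cdot\|$. A \emph{test function} is a $C^1$ family $h$ with
\[
h_n(0,t_2,\dots,t_k)=h_{n-q}(t_2,\dots,t_k)\qquad(n\ge q).
\]
With $D=\sum_i\partial/\partial t_i$, the generator is
\[
(Gh)_n=-Dh_n+\mu_n(h^+_{n+1}-h_n),
\]
where $h^+_{n+1}(t)$ means $h_{n+1}(t,\tau)$ if $q\mid n+1$, and $h_{n+1}(t)$ otherwise.
\end{definition}

A test function does not jump at deliveries, so Dynkin's formula gives
\begin{equation}\label{weak}
\ip p{Gh}=0\qquad\text{for every test function }h.
\end{equation}
For a $C^1$ family $p$, this is equivalent to the equilibrium equations
\begin{align}
Dp_n(t)&=\mu_np_n(t)-[q\nmid n]\,\mu_{n-1}p_{n-1}(t)-p_{n+q}(0,t) &&(n\ge0),\label{E1}\\
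p_n(t,\tau)&=[q\mid n]\,\mu_{n-1}p_{n-1}(t) &&(n\ge q),\label{E2}
\end{align}
where $p_n=0$ for $n>\bar n$. Indeed, $D$ is tangent to all faces of $\Delta_k$ except $t_1=0$ and $t_k=\tau$. Integration by parts therefore writes $\ip p{Gh}$ as the integral of $h_n(t)$ against the defect in \eqref{E1}, minus that of $h_n(t,\tau)$ against the defect in \eqref{E2}, summed over $n$. So the equations imply \eqref{weak}.

For the converse, take any $C^1$ function at a single deficit $n$ which vanishes at $t_1=0$, or any constant if $n<q$. \emph{Extend} it to a test function by using the same function of the last $k(n)$ variables at deficits $n+q,n+2q,\dots$, and zero elsewhere. Working downward from $n=\bar n$, these test functions show that all defects vanish.

\section{Equilibrium distribution}

\subsection{The series}

Extend, as just described, the constant $1$ at each deficit $n<q$, and each monomial $t^\alpha$ with $\alpha_1\ge1$ at each deficit $n\ge q$. List the resulting test functions by increasing degree as $\phi_1,\phi_2,\dots$. Those of degree at most $d$ span all polynomial test functions of degree at most $d$. This is seen by subtracting in order of increasing $n$, since $t_1$ divides $h_n$ once $h_{n-q}=0$.

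\begin{definition}
Let $\psi_0=1$ and $c_0=1$. For $j\ge1$ let
\begin{equation}\label{GS}
\psi_j=G\phi_j-\sum_{i<j}\frac{\ip{G\phi_j}{\psi_i}}{\ip{\psi_i}{\psi_i}}\,\psi_i,
\qquad
c_j=-\sum_{i<j}\frac{\ip{G\phi_j}{\psi_i}}{\ip{\psi_i}{\psi_i}}\,c_i .
\end{equation}
Here and below, indices with $\psi_i=0$ are skipped.
\end{definition}

The recursion needs only arithmetic on $\tau$ and the rates, because
\begin{equation}\label{mono}
\int_{\Delta_k}t^\alpha\,dt=\frac{\tau^{|\alpha|+k}}{\prod_{i=1}^k(\alpha_1+\dots+\alpha_i+i)}.
\end{equation}

\begin{theorem}\label{thm:series}
For all $r$, $q$, $\tau$ and all rates satisfying Assumption 1, the equilibrium density is entire. Up to a constant factor it is the only $C^1$ solution of \eqref{E1} and \eqref{E2}, and
\begin{equation}\label{series}
p=\sum_{j\ge0}\frac{c_j}{\ip{\psi_j}{\psi_j}}\,\psi_j .
\end{equation}
Let $p^{(d)}$ be the partial sum which ends with the last $\phi_j$ of degree $d$. For every $\theta>0$ we have $p-p^{(d)}=O(\theta^d)$, uniformly on bounded sets of complex $t$.
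\end{theorem}

Let $\mathcal W_d$ be the span of $1$ and the $G\phi_j$ with $\deg\phi_j\le d$. By \eqref{weak} and induction, $c_j=\ip p{\psi_j}$. So $p^{(d)}$ is the orthogonal projection of $p$ onto $\mathcal W_d$, and we have to estimate the distance from a family to $\mathcal W_d$.

\subsection{The Poisson equation}

\begin{lemma}\label{lem:poisson}
Let $f$ be a real entire family and $\bar f=f-\ip pf$. There is an entire test function $h$ with $Gh=-\bar f$. If each $f_n$ is a constant in $[-1,1]$, then
\begin{equation}\label{gbound}
|Dh_n(t+\eta)|\le56NK\qquad\text{for }t\in\Delta_k,\ \eta\in\mathbb C^k,\ \|\eta\|_\infty\le\frac1{10N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_n(t)$ be the expected integral of $\bar f$ along the process from $(n,t)$ up to time $T$. Define $h^j$ in the same way, but stop at the $j$th transition (demand or delivery) if it comes earlier. Then $h^0=0$, $|h^j|\le K\sup|\bar f|$ and $h^j\to h$. For $n\ge q$, conditioning on the first transition gives
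\[
h^j_n(t)=e^{-\mu_nt_1}h^{j-1}_{n-q}(t_2-t_1,\dots,t_k-t_1)
+\int_0^{t_1}e^{-\mu_ns}\big(\mu_nh^{j-1,+}_{n+1}+\bar f_n\big)(t-s\one)\,ds .
\]
By Lemma \ref{lem:entire} of the appendix, $h$ is entire. The limit of this equation shows that $h$ is a test function and that $(Gh)_n=-\bar f_n$ for $n\ge q$. For $0<n<q$ the same identity follows by conditioning on the first demand. For $n=0$ it says that the integral of $\bar f$ over a cycle has mean zero, which holds because $\ip p{\bar f}=0$.

If the $f_n$ are constants in $[-1,1]$, the same lemma bounds $|h|$ on the stated set by $9(2K+2N\tau+1)\le27NK$. Now use $Dh_n=\mu_n(h^+_{n+1}-h_n)+\bar f_n$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $f$ and $h$ be as above. Suppose that each $Dh_n$, $n\ge q$, is within $\varepsilon$ on $\Delta_k$ of a polynomial $g_n$ of degree less than $d$. Then
\[
\operatorname{dist}(f,\mathcal W_d)\le(1+2\tau)\sqrt{qe^\tau}\,\varepsilon .
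\]
\end{lemma}

\begin{proof}
Put $\tilde h_n=h_n$ for $n<q$, and for $n\ge q$ put
\[
\tilde h_n(t)=\tilde h_{n-q}(t_2-t_1,\dots,t_k-t_1)+\int_0^{t_1}g_n(t-s\one)\,ds .
\]
This is a polynomial test function of degree at most $d$, and $D\tilde h_n=g_n$. The family $h$ satisfies the same recursion with $Dh_n$ in place of $g_n$. By induction $|\tilde h_n-h_n|\le\varepsilon t_k$, and so $|G\tilde h-Gh|\le(1+2\tau)\varepsilon$. Hence $f$ is uniformly this close to $\ip pf-G\tilde h\in\mathcal W_d$. Finally $\ip11=\sum_n\tau^{k(n)}/k(n)!\le qe^\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:series}}

We first show that $p$ is entire. Describe the orders by their ages $x_i=\tau-t_{k+1-i}$, so that $x\in\Delta_k$. Let $u^j_n(x)$ be the equilibrium density of being in state $(n,x)$ with at most $j$ transitions since the last time no order was outstanding. Then $u^j_n=p_n$ for $n<q$, and $u^0_n=0$ for $n\ge q$. The latest transition was an order placement, another demand, or a delivery. So for $n\ge q$,
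\begin{multline*}
u^j_n(x)=e^{-\mu_nx_1}[q\mid n]\,\mu_{n-1}u^{j-1}_{n-1}(x_2-x_1,\dots,x_k-x_1)\\
+\int_0^{x_1}e^{-\mu_ns}\Big([q\nmid n]\,\mu_{n-1}u^{j-1}_{n-1}(x-s\one)+u^{j-1}_{n+q}(x-s\one,\tau)\Big)ds .
\end{multline*}
The $u^j$ so defined are continuous. They increase to a version of the equilibrium density, and are at most $1$ by Lemma \ref{lem:reg}. By Lemma \ref{lem:entire} the limit is entire. Being $C^1$, it satisfies \eqref{E1} and \eqref{E2}.

For any real entire $f$, use Taylor polynomials of the entire functions $Dh_n$ in Lemma \ref{lem:approx}. This gives $\operatorname{dist}(f,\mathcal W_d)=O(\theta^d)$ for every $\theta>0$. Taking $f=p$ we get $\|p-p^{(d)}\|=O(\theta^d)$. On a bounded complex set, a polynomial of degree $d$ is at most $C^{d+1}$ times its $L^2(\Delta_k)$ norm, with $C$ independent of $d$. (Expand it in products of Legendre polynomials on a cube inside $\Delta_k$.) Applying this to $p^{(d)}-p^{(d-1)}$ and summing gives the uniform convergence.

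Taking $f$ to be any polynomial family shows that $\bigcup_d\mathcal W_d$ is dense in $L^2$. If $\tilde p$ is another real solution, then $\tilde p-\ip{\tilde p}1p$ is orthogonal to every $\mathcal W_d$, and so is zero. For a complex solution take real and imaginary parts. \qed

\subsection{The embedded process}

The unknowns $\hat y$, $y$, $\bar y$ of \cite{J1} form the equilibrium distribution of the state just after an order is placed or delivered. They are proportional to the long run rates at which states are entered in these ways. Omitting the padding zeros used there, we obtain, up to one common factor,
\[
\hat y(l,t,\tau)=p_n(t,\tau),\qquad y(l,t)=p_{n+q}(0,t),\qquad \bar y(l)=p_{n+q}(0).
\]
Since \eqref{series} converges uniformly, it may be evaluated on these faces term by term.

\section{Average fraction of time spent at an inventory level}

Let $a_d(l)=\int_{\Delta_k}p^{(d)}_n$, where $n=r+q-l$.

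\begin{theorem}\label{thm:error}
Let $\kappa=200N^2\tau^2+2$. For $d\ge\kappa$,
\begin{equation}\label{error}
\sum_l|a(l)-a_d(l)|\le224\,N(2\tau+\sigma)^3e^{2\tau}\,2^{-d/\kappa}.
\end{equation}
For fixed $N$, and rational $\tau$ and rates, all $a(l)$ can be computed to within $2^{-B}$ in time polynomial in $B$, $\tau$ and the length of the input $(\tau,\mu_0,\dots,\mu_{\bar n})$.
\end{theorem}

\begin{proof}
Let $f_n$ be the sign of $a(l)-a_d(l)$. The left side of \eqref{error} is $\ip{p-p^{(d)}}f$. Now $p-p^{(d)}$ is orthogonal to $\mathcal W_d$, and its norm is at most $\|p\|\le1$. So it is enough to bound $\operatorname{dist}(f,\mathcal W_d)$.

Take $h$ from Lemma \ref{lem:poisson}. We approximate $Dh_n$ by Bernstein averages of Taylor polynomials, as in \cite{Ki}. Let $m=\lfloor d/\kappa\rfloor$ and $\nu=\lceil200N^2\tau^2m\rceil$. Choose $\nu$ independent uniform points in $[0,\tau]$, and let $Y_i$ be $\tau$ times the fraction of them in $[0,t_i]$. Then $Y\in\Delta_k$ takes finitely many values, with probabilities which are polynomials in $t$ of degree at most $\nu$. Form the Taylor polynomial of $Dh_n$ about $Y$ of degree $m-1$, and let $g_n(t)$ be its expected value at $t$. The degree of $g_n$ is less than $\nu+m\le\kappa m\le d$.

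By \eqref{gbound} and Cauchy's estimate along the segment from $Y$ to $t$, the Taylor remainder is at most $56NK(10N\|Y-t\|_\infty)^m$. Massart \cite{Ma} proved that the empirical distribution function of $\nu$ independent points differs somewhere from the true one by more than $x$ with probability at most $2e^{-2\nu x^2}$. Hence
\[
E\|Y-t\|_\infty^m\le2\tau^m\,\Gamma(1+m/2)\,(2\nu)^{-m/2}\le2\tau^m\Big(\frac m{2\nu}\Big)^{m/2}\le2(20N)^{-m}.
\]
So Lemma \ref{lem:approx} applies with $\varepsilon=112NK2^{-m}$. Both $1+2\tau$ and $\sqrt q$ are at most $2\tau+\sigma$, and \eqref{error} follows.

For fixed $N$ we may thus take $d=O((1+\tau)^2(B+\tau+\log\sigma))$. There are at most $(\bar n+1)(d+1)^N$ test functions to process. Their inner products are given by \eqref{mono}, and exact Gram--Schmidt orthogonalization over the rationals takes polynomial time.
\end{proof}

\begin{remark}
A) The constants in \eqref{error} are not optimized, and a computation need not rely on them. If $f$ is the indicator of level $l$, the first step of the proof gives the computable bound
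\[
|a(l)-a_d(l)|^2\le\ip ff-\sum_j\frac{\ip f{\psi_j}^2}{\ip{\psi_j}{\psi_j}},
\]
where the sum is over the terms of $p^{(d)}$. \\
B) Our bound on the number of terms is exponential in $N$.
\end{remark}

\section{The case r=q}

More generally let $l_L=r-q$, so that $\bar n=2q$. The rates are arbitrary. We pair the times $t$ and $\tau-t$, as is done in \cite{J1} for $r=q=2$ and in \cite{VAW} for a carousel problem.

Let $P=(P_0,\dots,P_{q-1})^T$, with $P_j=p_{q+j}$. Let $C$ and $E$ be the $q\times q$ matrices whose nonzero entries are $C_{jj}=\mu_{q+j}$, $C_{j+1,j}=-\mu_{q+j}$ and $E_{0,q-1}=\mu_{2q-1}$. Put
\[
A=\begin{pmatrix}C&-E\\E&-C\end{pmatrix},\qquad
\Phi(u)=\begin{pmatrix}I&0\end{pmatrix}e^{uA}\begin{pmatrix}I\\I\end{pmatrix}.
\]

\begin{theorem}\label{thm:closed}
If $l_L=r-q$, then $\Phi(\tau/2)$ is invertible and, up to a constant factor,
\begin{gather}
P(t)=\Phi(t-\tau/2)\,\Phi(\tau/2)^{-1}(1,0,\dots,0)^T,\label{P}\\
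p_{2q}(t_1,t_2)=\mu_{2q-1}P_{q-1}(\tau-t_2+t_1),\qquad
p_n=\frac1{\mu_n}\sum_{j\le n}P_j(0)\quad(n<q).\label{rest}
\end{gather}
\end{theorem}

\begin{proof}
The equations for $n=2q$ and for $n<q$ are equivalent to \eqref{rest}. The others become
\[
P'(t)=CP(t)-EP(\tau-t),\qquad P(\tau)=\mu_{q-1}p_{q-1}(1,0,\dots,0)^T.
\]
By the first of these, the vector $(P(t),P(\tau-t))$ solves the linear system with matrix $A$. Hence $P(t)=\Phi(t-\tau/2)c$, where $c=P(\tau/2)$. Conversely every $c$ gives a solution of the first equation, since exchanging the two blocks turns $A$ into $-A$.

Suppose $\Phi(\tau/2)c=0$, and define a family from this $c$ by \eqref{rest}. The derivative of $\sum_jP_j$ is $\mu_{2q-1}(P_{q-1}(t)-P_{q-1}(\tau-t))$, whose integral over $[0,\tau]$ is zero. So $\mu_{q-1}p_{q-1}=\sum_jP_j(\tau)=0$, and all the equilibrium equations hold. The family is then a multiple of the equilibrium density, which is positive at $n=q-1$. Hence $c=0$. This proves invertibility, and \eqref{P} follows on scaling so that $\mu_{q-1}p_{q-1}=1$.
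\end{proof}

In the standard model the eigenvalues of $A$ are $\pm\sqrt{1-\zeta}$ with $\zeta^q=1$. For $q=2$ these are the exponents $0,0,\pm\sqrt2$ found in \cite{J1}.

\section{The case $r>q$}

This section concerns the standard lost sales model.

\begin{definition}
The pair $(r,q)$ has a \emph{finite formula} if there is a finite set of functions $t^\alpha e^{z\cdot t}$, with $z$ complex, such that for uncountably many $\tau$ every $p_n$ is a linear combination of them. The coefficients may depend on $\tau$ in any way, but the set may not.
\end{definition}

\begin{theorem}\label{thm:finite}
In the standard lost sales model, $(r,q)$ has a finite formula if and only if $q=1$ or $r\le q$.
\end{theorem}

The theorem does not exclude formulas in other special functions. Questions of the same kind for reflected Brownian motion in a wedge are studied in \cite{DM}. The grouping of exponents by boundary conditions used below is familiar from the compensation method \cite{AWZ}.

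For $q=1$, constants solve \eqref{E1} and \eqref{E2}. For $r<q$, the equations with $k=1$ are ordinary differential equations with constant coefficients. For $r=q$ we have Theorem \ref{thm:closed}. In these cases one finite set serves for all $\tau$. For the rest of the section suppose that $r>q\ge2$ and that a finite formula exists. Write $r+q=Nq+b$ with $0\le b<q$. Either $b\ge1$ and $N\ge2$, or $b=0$ and $N\ge3$.

\subsection{Reduction to one function}

An \emph{exponential polynomial} is a finite sum $\sum_zQ_z(x)e^{z\cdot x}$ with polynomial coefficients. If $Q_z\ne0$ we call $z$ an \emph{exponent}, and we call the total degree of $Q_z$ the \emph{degree} of $z$.

Substitute a general linear combination of the given functions in \eqref{E1} and \eqref{E2}. We get a finite linear system for the coefficients, whose matrix entries are exponential polynomials in $\tau$. It has a nonzero solution for uncountably many $\tau$. A nonzero minor has only countably many zeros, so the columns are dependent over the integral domain of exponential polynomials in $\tau$. Thus there is a nonzero solution which is an exponential polynomial in $t$ and $\tau$ jointly. We now denote it by $p$. For each $\tau>0$ it is a multiple of the equilibrium density, by Theorem \ref{thm:series}. By Lemma \ref{lem:reg}, no $p_n$ vanishes identically.

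Replace $(t,\tau)$ by the $k+1$ independent variables
\[
x_1=\tau-t_k,\quad x_2=t_k-t_{k-1},\quad\dots,\quad x_{k+1}=t_1 .
\]
With $\partial_i=\partial/\partial x_i$, the equations for $k\ge1$ are the identities
\begin{align}
(\mu_n+\partial_1-\partial_{k+1})p_n(x)&=[q\nmid n]\,p_{n-1}(x)+p_{n+q}(x,0),\label{G1}\\
p_n(0,x_2,\dots,x_{k+1})&=[q\mid n]\,p_{n-1}(x_2,\dots,x_{k+1}).\label{G2}
\end{align}
Let $P_j=p_{(N-1)q+j}$ for $0\le j<q$, let $P_{-1}=0$, and let $F=P_{q-1}\ne0$. These are functions of $x_1,\dots,x_N$. With indices modulo $N$, put
\[
V_i=1+\partial_i-\partial_{i-1},\qquad (RF)(x)=F(x_2,\dots,x_N,x_1).
\]
If $(z_1,\dots,z_N)$ is an exponent of $F$, then $(z_N,z_1,\dots,z_{N-1})$ is one of $RF$.

Let $g_j(x)=e^{-x}x^j/j!$ for $j<b$, let $g_b=1-\sum_{j<b}g_j$, and let $g_j=0$ for $j>b$. Solving \eqref{G1} and \eqref{G2} for $k=N$ gives
\[
p_{Nq+j}(x)=g_j(x_1)F(x_2,\dots,x_N,x_{N+1}+x_1).
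\]
So \eqref{G1} for $k=N-1$ reads $V_1P_j=P_{j-1}+g_j(x_1)RF$. Therefore
\begin{equation}\label{F}
V_1^qF=\sum_{j=0}^bV_1^j\big(g_j(x_1)RF\big).
\end{equation}

\subsection{The exponents of $F$}

\MyHeader{Case 1 - $b\ge1$ and $N\ge2$}

Let $\partial=\partial_1-\partial_N$. Since $V_1(e^{-x_1}u)=e^{-x_1}\partial u$, equation \eqref{F} is
\begin{equation}\label{Fb}
V_1^qF=V_1^bRF+e^{-x_1}LRF,\qquad Lu=\sum_{j<b}(\partial^j-\partial^b)\Big(\frac{x_1^j}{j!}\,u\Big).
\end{equation}
Consider a term $u=Qe^{z\cdot x}\ne0$ of $RF$, and let $\xi=z_1-z_N$. If $\xi\ne-1$ then $V_1^bu\ne0$. We claim that if $\operatorname{Re}\xi\le0$ then $Lu\ne0$. View $\partial$ as differentiation in $x_1$, with $x_1+x_N$ and $x_2,\dots,x_{N-1}$ fixed, and let $cx_1^m$ be the leading term of $Q$. For $\xi\ne0$, the polynomial factor of $Lu$ has leading term $c\,\xi^{b-1}(1-\xi)x_1^{m+b-1}/(b-1)!$. For $\xi=0$ it has leading term $c\sum_{j<b}\binom{m+j}{j}x_1^m$. Neither is zero.

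Now take all terms of $RF$ with a given $(z_2,\dots,z_N)$, supposing there is at least one. If a term with least $\operatorname{Re}z_1$ has $\operatorname{Re}\xi\le0$, nothing in the right side of \eqref{Fb} cancels its image under $e^{-x_1}L$. Otherwise all these terms have $\operatorname{Re}\xi>0$, and nothing cancels the image under $V_1^b$ of a term with greatest $\operatorname{Re}z_1$. In both cases $F$ has an exponent with the given $(z_2,\dots,z_N)$. In other words, if $(z_1,\dots,z_N)$ is an exponent of $F$, then so is $(z_0,z_1,\dots,z_{N-1})$ for some $z_0$.

Let $c_*$ be the least real part of any coordinate of any exponent of $F$. By shifting repeatedly we find an exponent whose last coordinate has real part $c_*$. Then $RF$ has a term with $\operatorname{Re}z_1=c_*$, and so with $\operatorname{Re}\xi\le0$. Its image under $e^{-x_1}L$ is nonzero, and the first coordinate of its exponent has real part $c_*-1$. No other term of \eqref{Fb} has that exponent. This is a contradiction.

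\MyHeader{Case 2 - $b=0$ and $N\ge3$}

Here $V_1^qF=RF$ and $P_j=V_1^{q-1-j}F$. Since $RV_i=V_{i+1}R$ and $R^N=1$, we have
\begin{equation}\label{pde}
(V_1\cdots V_N)^qF=F .
\end{equation}
So every exponent of $F$ satisfies $\prod_iv_i^q=1$, where $v_i=1+z_i-z_{i-1}$. In particular $v_1\ne0$, and $V_1$ preserves exponents and their degrees. Hence \emph{the exponents of $F$ and their degrees are invariant under cyclic rotation}.

We need the boundary conditions at $x_1=0$. Let $S_j=p_{(N-2)q+j}(x_2,\dots,x_N)$, with $S_{-1}=0$, and let $W=1+\partial_2-\partial_N=V_1+V_2-1$. At $x_1=0$, equation \eqref{G2} gives $P_j=0$ for $j\ge1$ and $P_0=S_{q-1}$, while \eqref{G1} gives $WS_j=S_{j-1}+RP_j$. Also $RP_j=V_2^{q-1-j}V_1^qF$. Eliminating the $S_j$, we find that at $x_1=0$
\begin{equation}\label{bc}
V_1^jF=0\quad(0\le j\le q-2),\qquad
W^qV_1^{q-1}F=\sum_{j=0}^{q-1}W^jV_2^{q-1-j}V_1^qF .
\end{equation}

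A \emph{fiber} is a nonempty set consisting of all exponents of $F$ with a given $(z_2,\dots,z_N)$. For a fiber put
\[
w=1+z_2-z_N,\qquad \chi(v)=v^q(w+1-v)^q-\prod_{i\ge3}v_i^{-q}.
\]
We identify a value of $v$ with the value $z_1=z_N+v-1$, so that members of the fiber are roots of $\chi$. As a function of $\eta=z_1-(z_N+z_2)/2=v-(w+1)/2$, the polynomial $\chi$ is even. So its roots, with multiplicity, form $q$ pairs $\pm\eta$. If $\chi(1)=0$, one pair consists of $z_1=z_N$ and $z_1=z_2$. We call a member of the fiber \emph{leading} if its coefficient $Q_z$ has the greatest degree in $(x_2,\dots,x_N)$ within the fiber.

\begin{lemma}\label{lem:fiber}
Every leading member of a fiber is a root of a polynomial $M$ whose roots are all leading members, and which has the following property. If $\chi(1)\ne0$, then $M$ divides $\chi$ and $\deg M\ge q+1$. If $\chi(1)=0$, then $M$ divides $\chi/(v-1)$ and $\deg M\ge q$.
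\end{lemma}

\begin{proof}
The terms of the fiber satisfy \eqref{pde} and \eqref{bc} by themselves. Remove their common factor $e^{z_2x_2+\dots+z_Nx_N}$. Choose a monomial in $x_2,\dots,x_N$ of greatest degree which occurs in the given member, and let $f(x_1)\ne0$ be its coefficient in the sum of the terms. Differentiating a monomial lowers its degree. So $f$ satisfies \eqref{pde} and \eqref{bc} with $\partial_i$ replaced by $z_i$ for $i\ge2$. Then $V_1$, $V_2$, $W$ become $V=1-z_N+d/dx_1$, $w+1-V$ and $w$.

Let $M$ be the monic polynomial of least degree with $M(V)f=0$. Its roots are leading members and include the given one. By \eqref{pde}, $M$ divides $\chi$. By \eqref{bc}, $f^{(j)}(0)=0$ for $j\le q-2$. As $f\ne0$, this forces $\deg M\ge q$.

Put $\chi_1(v)=(\chi(v)-\chi(1))/(v-1)$. Summing the geometric series gives
\[
w^qv^{q-1}-v^q\sum_{j=0}^{q-1}w^j(w+1-v)^{q-1-j}=\chi_1(v)-w^q(1+v+\dots+v^{q-2}).
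\]
So by \eqref{bc} the function $f_1=\chi_1(V)f$ vanishes at $0$. It also satisfies $(V-1)f_1=-\chi(1)f$. If $\chi(1)=0$, it follows that $f_1=0$, and $M$ divides $\chi_1$. If $\chi(1)\ne0$, then $f_1\ne0$ and $f_1^{(j)}(0)=0$ for $j\le q-1$. Since $M(V)f_1=0$, this forces $\deg M\ge q+1$.
\end{proof}

Let $\omega=-1$ if $q$ is even and $\omega=e^{2\pi i/q}$ if $q$ is odd, and let $\delta^2=1-\omega$. We claim that
\begin{equation}\label{nonres}
\zeta^q=1,\quad\zeta\ne1,\quad\eta^2=\delta^2/4+(1-\zeta)(1\pm\delta)\quad\Longrightarrow\quad\eta\notin\mathbb Q\delta .
\end{equation}
Otherwise $(1-\zeta)(1\pm\delta)/\delta^2$ is rational. For even $q$ we have $\delta^2=2$. Then $\zeta$ is real, so $\zeta=-1$ and $\sqrt2$ is rational. For odd $q$ we get $\delta\in\mathbb Q(\omega)$. Now $(\bar\delta/\delta)^2=-\bar\omega$, and $\bar\omega$ is a square in $\mathbb Q(\omega)$. So $\mathbb Q(\omega)$ contains a square root of $-1$, which is false for odd $q$. This proves \eqref{nonres}.

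Consider the rational vector space spanned by the coordinates of all exponents of $F$, the numbers $\sqrt{1-\zeta}$ with $\zeta^q=1$, and the numbers $\eta$ in \eqref{nonres}. Give it the lexicographic order $\prec$ for a basis whose last element is $-\delta$. Then $\delta\prec0$, and adding a rational multiple of $\delta$ does not change the sign of an element outside $\mathbb Q\delta$.

\emph{Step 1: a constant exponent.} Let $c$ be the greatest coordinate of any exponent. Among the exponents with $z_N=c$, which exist by rotation, take one with greatest $\sum_iz_i$. By Lemma \ref{lem:fiber}, a fiber contains both roots of some pair, or else the root $z_1=z_2$. Applying this after rotation, and using maximality, we get for each $i<N$
\[
z_i\succeq\tfrac12(z_{i-1}+z_{i+1})\qquad\text{or}\qquad z_i\succeq z_{i+1}.
\]
If the least $z_i$ were below $c$, both alternatives would fail at the last index where it occurs. So $(c,\dots,c)$ is an exponent. Multiplying $p$ by $e^{-c\tau}$, we may assume that $c=0$. Now every coordinate of every exponent is $\preceq0$.

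\emph{Step 2: the exponent $(\delta,0,\dots,0)$.} For the fiber of $(0,\dots,0)$ we have $\chi=(1-z_1^2)^q-1$, with $v=1+z_1$. The roots of $\chi/(v-1)$ are simple. They are $z_1=0$ and $z_1=\pm\sqrt{1-\zeta}$ for $\zeta^q=1$, $\zeta\ne1$. Exactly $q$ of them are $\preceq0$, so by Lemma \ref{lem:fiber} these all lie in the fiber. In particular $(\delta,0,\dots,0)$ is an exponent.

\emph{Step 3: raising the degree.} Let $z$ be an exponent with $z_1=z_N$ and $\{z_1,z_2\}=\{0,\delta\}$. We show that replacing $z_1$ by $z_2$ gives an exponent of strictly greater degree.

In the fiber of $z$ we have $w=1\pm\delta\ne0$ and $\chi(1)=0$. So the roots of $\chi$ are $z_1=\delta/2\pm\eta$, where $\eta^2=\delta^2/4+(1-\zeta)w$ and $\zeta^q=1$. They are simple, by \eqref{nonres}. For each $\zeta\ne1$ exactly one of the two roots is $\preceq0$, again by \eqref{nonres}. Thus $\chi/(v-1)$ has exactly $q$ roots $\preceq0$, and $z_1=z_2$ is one of them. By Lemma \ref{lem:fiber} it is a leading member of the fiber. By the same lemma $z$ is not leading, since $v=1$ is not a root of $\chi/(v-1)$.

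It remains to see that, for each member of this fiber, the degree of its coefficient in $(x_2,\dots,x_N)$ equals the total degree. Let $\Theta(z)=\prod_iv_i^q-1$. By \eqref{pde}, the top homogeneous part of the coefficient is constant in the direction $\nabla\Theta$ at that exponent. The root is simple, so $\partial\Theta/\partial z_1\ne0$. Hence the top part does not vanish identically on $x_1=0$, as required.

\emph{Step 4.} By rotation, Step 3 applies at any position $i$ with $z_{i-1}=z_i$ and $\{z_i,z_{i+1}\}=\{0,\delta\}$. Since $N\ge3$, we may apply it first at position $N$ and then at position $1$. This gives
\[
\deg(\delta,0,\dots,0,0)<\deg(\delta,0,\dots,0,\delta)<\deg(0,0,\dots,0,\delta).
\]
The first and last exponents are rotations of each other, so their degrees are equal. This contradiction completes the proof of Theorem \ref{thm:finite}. \qed

\section{Appendix}

We prove the continuation lemma used in section 5. For each $n\ge q$ let $\alpha_n,\beta_n,\gamma_n\in[0,1]$. Let $n'$, $n''$, $n'''$ be deficits with $k(n)$, $k(n)+1$, $k(n)-1$ outstanding orders. Terms with coefficient zero are omitted. Let $f$ be an entire family. Consider families $u^0,u^1,\dots$ such that, for $n\ge q$, we have $u^0_n=0$ and
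\begin{align}
u^j_n(t)&=e^{-\mu_nt_1}\gamma_nu^{j-1}_{n'''}(t_2-t_1,\dots,t_k-t_1)+\int_0^{t_1}e^{-\mu_ns}B^j_n(t-s\one)\,ds,\label{rec}\\
B^j_n(t)&=\alpha_nu^{j-1}_{n'}(t)+\beta_nu^{j-1}_{n''}(t,\tau)+f_n(t).\nonumber
\end{align}
No equation is imposed on the constants $u^j_n$ with $n<q$.

\begin{lemma}\label{lem:entire}
Suppose that on the real simplices $|u^j|\le U$ and $u^j\to u$ pointwise. Then $u$ is entire. If also $\alpha_n+\beta_n\le\mu_n$ for all $n\ge q$, and the $f_n$ are constants in $[-2,2]$, then
\[
|u_n(t+\eta)|\le9(U+2N\tau+1)\qquad\text{for }t\in\Delta_k,\ \|\eta\|_\infty\le\frac1{10N}.
\]
\end{lemma}

\begin{proof}
Each $u^j$ is entire, by induction. For $j\ge1$ and $n\ge q$, equation \eqref{rec} gives $Du^j_n=-\mu_nu^j_n+B^j_n$. So for all complex $t$ and $c$,
\begin{gather}
u^j_n(t)=e^{-\mu_nc}u^j_n(t-c\one)+\int_0^ce^{-\mu_ns}B^j_n(t-s\one)\,ds,\label{move}\\
u^j_n(0,t_2,\dots,t_k)=\gamma_nu^{j-1}_{n'''}(t_2,\dots,t_k).\label{drop}
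\end{gather}

Fix $J$ and $y>0$. For $0\le i\le N$ and $0\le x\le y$, let $H_i(x)$ be the larger of $U$ and the supremum of $|u^j_n(t+\eta)|$. The supremum is over $j\le J$, all $n$, all $t\in\Delta_k$, and all complex $\eta$ with
\begin{equation}\label{eta}
|\eta_a|\le y\quad(a\le i),\qquad|\eta_a|\le x\quad(a>i).
\end{equation}
These functions are finite and nondecreasing. The function $H=H_0$ does not depend on $y$, and $H(0)=U$, $H_N(0)=H(y)$. Let $F_y$ be the supremum of $|f_n(t+\eta)|$ for $\|\eta\|_\infty\le2y$. We bound $H_i$ in terms of $H_{i-1}$, considering a point $t+\eta$ which satisfies \eqref{eta}.

\MyHeader{Case 1 - $t_1=0$}

Apply \eqref{move} at $t+\eta$ with $c=\eta_1$. Apply it again to each $u^{j-1}$ under the integral, with what remains of the displacement, and continue until every $u$ has first argument $0$. Remove that argument by \eqref{drop}. Then return in the same way, with total displacement $-\eta_1$. Along the way, terms with $j=0$ and $k\ge1$ vanish. Terms with $k=0$ are bounded by $U$ and are left as they are.

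The accumulated displacement runs from $0$ to $\eta_1$ and back, along a path of length at most $2y$. We obtain a sum over $m\ge0$ of integrals over $m$ ordered points $s_1,\dots,s_m$ of this path. The exponential factors have product at most $e^{2y}$ in modulus, and each point contributes a factor at most $\alpha_n+\beta_n\le2$. At the end of the path the arguments are $t_2+\eta_2,\dots,t_k+\eta_k$, followed by some of the numbers $\tau+s_a$. So the final value of $u$ has modulus at most
\[
H_{i-1}\big(\max(x,|s_1|,\dots,|s_m|)\big)\le H_{i-1}(x)+\sum_{a=1}^m\big[\,|s_a|>x\,\big]H_{i-1}(|s_a|).
\]
The terms containing $f$ are evaluated within $2y$ of a simplex. Integrating over the points and using $\sum_m(4y)^m/m!=e^{4y}$, we get
\[
|u^j_n(t+\eta)|\le Z:=e^{6y}\Big(H_{i-1}(x)+4\int_x^yH_{i-1}+2yF_y\Big).
\]

\MyHeader{Case 2 - $t_1>0$}

Apply \eqref{move} with the real displacement $c=t_1$. This leaves $\eta$ unchanged, except that a zero may be appended, so \eqref{eta} still holds. By Case 1 and induction on $j$,
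\[
|u^j_n(t+\eta)|\le e^{2t_1}(Z+t_1F_y).
\]
If $\alpha_n+\beta_n\le\mu_n$ for all $n$, the same induction gives the bound $Z+t_1F_y$. Here we use $\int_0^{t_1}e^{-\mu s}(1+\mu(t_1-s))\,ds=t_1$.

\medskip
Put $\Omega=1$ in the latter situation and $\Omega=e^{2\tau}$ otherwise, and put $C_y=(\tau+2y)F_y$. We have shown that
\[
H_i(x)\le\Omega e^{6y}\Big(H_{i-1}(x)+4\int_x^yH_{i-1}+C_y\Big).
\]
Induction on $i$, with $1+4y\le e^{4y}$, gives
\[
H_i(x)\le\Omega^ie^{10iy}\Big(H(x)+4i\int_x^yH+iC_y\Big).
\]
Take $i=N$ and $x=0$, and write $A_y=\Omega^Ne^{10Ny}$. Then $H(y)\le A_y(U+NC_y+4N\int_0^yH)$ for all $y>0$. Since $A_y$ and $C_y$ are nondecreasing, Gronwall's inequality gives
\[
H(y)\le A_y(U+NC_y)\exp(4NyA_y).
\]
This bound does not depend on $J$. So the $u^j$ are uniformly bounded on bounded complex sets. They converge on the real simplices, which determine an entire function, and by Montel's theorem they converge locally uniformly to an entire family.

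For the last statement take $\Omega=1$, $F_y\le2$ and $y=1/(10N)$. Then $NC_y\le2N\tau+1$ and $A_y\exp(4NyA_y)=e^{1+0.4e}<9$.
\end{proof}

\end{document}
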